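# Likelihood-Based Graph Recovery without Irrepresentability in Attractive Gaussian Markov Random Fields with Common Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the sign-constrained, ℓ₁-penalized likelihood estimator of a $p\times p$ attractive Gaussian precision matrix. Its known support recovery guarantee assumes irrepresentability, and requires order $p^6\log p$ samples when all variables share a common factor. We prove guarantees for the same estimator, followed by thresholding, that need neither irrepresentability nor a bounded condition number. Suppose that the covariance and precision matrices have bounded diagonals, the loadings of the leading principal component are bounded away from zero, and some fixed power greater than one of the remaining covariance has bounded diagonal. Then edges of fixed strength are recovered from $O(\log^3p)$ samples, and from $O(\log p)$ samples on graphs of polynomial growth. For attractive models with boundedly many large latent sectors and summable within-sector residual covariances, residual edges of strength $\kappa\gg1/p$ are recovered from the optimal $O(\kappa^{-2}\log p)$ samples. Both results allow any penalty between zero and the order of the noise level.**

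## I. Introduction

A Gaussian Markov random field is attractive, or multivariate totally positive of order 2 (MTP₂), if none of its partial correlations is negative. Its graph is commonly learned by maximizing a penalized likelihood under sign constraints. Ying, Cardoso and Palomar [1] proved that this estimator has the correct support under an irrepresentability condition.

Their sample size grows as the sixth power of $K_\Sigma$, the largest row sum of the covariance matrix. A main motivation for the model, however, is the market factor in stock returns, and such a factor makes $K_\Sigma$ proportional to $p$. The guarantee is then far from the high-dimensional regime.

This paper makes three contributions.

- For models with one dominant positive factor, bounded diagonals and a moment bound on the residual covariance, we bound the error in every row of the estimator (Theorem 1). Sparsity, summable correlations and a spectral gap are not required. For the nearly massless free field on a torus of dimension at least three, $O(\log p)$ samples give exact recovery after thresholding.
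- For models with boundedly many large latent sectors and summable within-sector residual covariances, the entrywise error is linear in the noise, up to a term of order $1/p$ (Theorem 2). The resulting sample size is optimal.
- As a complement, we show that thresholding also removes irrepresentability when $K_\Sigma$ and the diagonal of the precision matrix are bounded and the penalty dominates the noise (Theorem 3).

As in [1], the theorems are deterministic and use only an entrywise bound on the noise. The first two include the unpenalized estimator. Unlike [1], we threshold the solution, and Section IV shows that this step cannot be omitted in general.

Section II gives the background, Section III states the results, Section IV presents examples, and Section V concludes. The theorems are proved in the Appendix.

*Notations:* Inequalities between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. We write $\|A\|_{\max}$ for the largest absolute entry, $\|A\|_2$ for the operator norm, and $|||A|||_\infty$ for the largest absolute row sum. For vectors, $\|\cdot\|$ is the Euclidean norm and $\circ$ is the entrywise product. Throughout, $p\ge2$, and $K\ge2$ is the constant in the assumptions. The letter $c$ denotes a positive constant, at most a fixed power of $K$, that may change between occurrences. We write $A\lesssim t$ if every entry of $A$ is at most $ct$, and $A\gtrsim t$ if every entry is at least $t/c$. The symbol $\asymp$ means both.

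## II. Preliminaries and Related Work

### A. Attractive Gaussian Markov Random Fields

Let $\mathcal M^p$ be the set of symmetric positive definite $p\times p$ matrices with nonpositive off-diagonal entries. Let $y\sim\mathcal N(0,\Sigma)$ with $\Theta=\Sigma^{-1}\in\mathcal M^p$. The graph of $\Theta$ joins $i\ne j$ when $\Theta_{ij}\neq0$. Given the sample covariance $S$ of $n$ independent observations, the estimator is

$$X^\star=\arg\min_{X\in\mathcal M^p}\ -\log\det X+\operatorname{tr}(XS)+\lambda\sum_{i\ne j}|X_{ij}|.\tag{1}$$

Let $\mathcal S$ be the support of $\Theta$, and let $d$ be the largest number of nonzero entries in a row. Put $H=\Sigma\otimes\Sigma$, $K_\Sigma=|||\Sigma|||_\infty$ and $K_H=|||(H_{\mathcal{SS}})^{-1}|||_\infty$. Theorem 1 of [1] assumes

$$|||H_{\mathcal S^c\mathcal S}(H_{\mathcal{SS}})^{-1}|||_\infty\le1-\alpha,\qquad \|S-\Sigma\|_{\max}\le\alpha\lambda/4,$$

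and that the nonzero entries of $\Theta$ have magnitude at least $(1+\alpha/2)K_H\lambda$. For $\lambda$ of order $\sqrt{\log p/n}$, it gives $\operatorname{supp}X^\star=\mathcal S$ under a sample size requirement of order at least $K_H^4K_\Sigma^6d^2\log p$. Since $H\operatorname{vec}\Theta=\operatorname{vec}\Sigma$, we always have

$$K_H\ge\|\Theta\|_{\max}/\|\Sigma\|_{\max}.\tag{2}$$

### B. Related Work

The irrepresentability condition comes from the graphical lasso analysis of [2]. Slawski and Hein [3] proposed thresholding (1) with $\lambda=0$, and the optimality conditions of that problem are studied in [3], [4]. Wang, Roy and Uhler [5] pointed out that the procedure lacked consistency guarantees.

The closest results on estimation error are [6] and [7]. Soloff, Guntuboyina and Jordan [6] bounded the symmetrized Stein loss at $\lambda=0$, and suggested that dense covariances might be favorable for the estimator. Their loss is an average and does not control individual edges. The multistage method of [7] has a Frobenius norm guarantee under bounded eigenvalues, with a sample size at least proportional to the total number of nonzero entries. To our knowledge, no earlier result gives graph recovery by (1) from polylogarithmically many samples when $K_\Sigma$ is of order $p$.

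Other estimators can handle ill-conditioned models. The greedy method of [8] learns sparse attractive models with nondegenerate edges from logarithmically many samples. CLIME [9] has entrywise guarantees when $|||\Theta|||_\infty$ is bounded and its parameter is matched to the noise. Latent factors can be modeled with an extra nuclear norm penalty [10]. Our advance concerns the likelihood estimator itself: under our factor assumptions it needs no penalty and no knowledge of the factors.

The proofs borrow the Stein loss argument of [6], which we localize to subsets of vertices. They also use classical discrete potential theory [11]. The estimate on level sets of a resolvent is in the spirit of local graph partitioning [12] and of entropy bounds for random walks [13].

## III. Recovery Procedure and Theoretical Results

### A. Recovery Procedure

We solve (1), for instance with the algorithm of [1]. Given an edge strength $\kappa\in(0,1]$, we report

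$$\widehat E=\{(i,j):i\ne j,\ X^\star_{ij}<-\kappa/2\}.$$

In Theorems 1–3, $S$ may be any symmetric matrix. We let $\lambda\ge0$, and we let $\eta>0$ be any number with

$$\|S-\Sigma\|_{\max}+\lambda\le\eta .$$

Existence and uniqueness of $X^\star$ are part of each conclusion.

### B. Theoretical Results

**Assumption 1.** We have $\Theta\in\mathcal M^p$ and $\Theta_{jj},\Sigma_{jj}\le K$ for all $j$. Moreover, $\Sigma=bb^\top+R$, where $R\succeq0$, $b\ge1/K$, $\Theta b\ge0$, and for some $a\in(0,1]$,

$$\max_j\,[R^{1+a}]_{jj}\le K.\tag{3}$$

Here $R^{1+a}$ is a matrix power. If $b$ is the positive loading vector of the leading principal component, then $R\succeq0$ and $\Theta b\ge0$ hold automatically. At $a=0$, (3) would follow from the bound on the variances. For $a>0$ it still allows $|||R|||_\infty$ and $\|R\|_2$ to grow polynomially in $p$.

Let $\operatorname{Vol}(\rho)\le p$ be the largest number of vertices in a ball of radius $\rho$ in the graph of $\Theta$.

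**Theorem 1.** *Under Assumption 1, if $\eta\le1/c$, then*

$$\max_j\|(X^\star-\Theta)e_j\|\le c\,(\eta\ell)^{a/18},\qquad \ell=1+\log\operatorname{Vol}(\eta^{-2})\le1+\log p .$$

The next assumption allows several factors and gives a linear bound.

**Assumption 2.** The vertices are partitioned into sectors $V_1,\dots,V_r$, each of size at least $p/K$, and $y_j=b_jz_m+y^0_j$ for $j\in V_m$. The unobserved vectors $z\sim\mathcal N(0,\Phi)$ and $y^0\sim\mathcal N(0,\Sigma_0)$ are independent, and:

1. $\Omega=\Phi^{-1}\in\mathcal M^r$, with $\Phi_{mm},\Omega_{mm}\le K$;
2. $\Theta_0=\Sigma_0^{-1}\in\mathcal M^p$ has no edges between sectors, $[\Theta_0]_{jj}\le K$, and $|||\Sigma_0|||_\infty\le K$;
3. $1/K\le b\le K$ and $\Theta_0b\ge0$.

The sign conditions make $(y,z)$ jointly attractive. The target is now the graph of $\Theta_0$, which describes the dependence left after conditioning on the factors.

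**Theorem 2.** *Under Assumption 2, if $\eta\le1/c$, then*

$$\|X^\star-\Theta\|_{\max}+\|X^\star-\Theta_0\|_{\max}\le c\,(\eta+1/p).$$

The last theorem treats the factor-free case. By (2), it covers every family of models for which the constants $K_\Sigma$ and $K_H$ of [1] are bounded.

**Theorem 3.** *Let $\Theta\in\mathcal M^p$ satisfy $K_\Sigma\le K$ and $\Theta_{jj}\le K$ for all $j$. If $0<\lambda\le1/c$ and $\|S-\Sigma\|_{\max}\le\lambda/2$, then $\|X^\star-\Theta\|_{\max}\le c\lambda$.*

For Gaussian samples, put $\varepsilon_n=14\|\Sigma\|_{\max}\sqrt{\log p/n}$.

**Corollary 1.** *Let $0\le\lambda\le K\varepsilon_n$. Take the target matrix to be $\Theta_0$ in case (c) and $\Theta$ otherwise. Suppose that one of the following holds:*

- *(a) Assumption 1, and $n\ge(c/\kappa)^{36/a}\log^3p$;*
- *(b) Assumption 1, $\operatorname{Vol}(\rho)\le(K\rho)^K$ for all $\rho\ge1$, and $n\ge(c/\kappa)^{72/a}\log p$;*
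- *(c) Assumption 2, $p\ge c/\kappa$, and $n\ge c\kappa^{-2}\log p$;*
- *(d) $\Theta$ is as in Theorem 3, $\lambda\ge2\varepsilon_n$, and $n\ge c\kappa^{-2}\log p$.*

*Then, with probability at least $1-2p^{-2}$, the set $\widehat E$ contains every edge of the target of magnitude at least $\kappa$, and no non-edge. If all edges have magnitude at least $\kappa$, recovery is exact.*

*Proof.* For $n\ge\log p$, we have $\|S-\Sigma\|_{\max}\le\varepsilon_n$ with the stated probability [6, Lemma 8 with $t=4$]. Take $\eta=(K+1)\varepsilon_n$. In case (a), $\ell\lesssim\log p$. In case (b), $\ell\lesssim\eta^{-1/2}$. In all four cases the relevant theorem makes the entrywise error smaller than $\kappa/2$. ∎

## IV. Examples

### A. Free Fields

Let $\Theta=\mathcal L+I/p$, where $\mathcal L$ is the Laplacian of a connected graph of bounded degree. Then $K_\Sigma=p$, and the leading principal component is $\mathbf 1\mathbf 1^\top$.

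Consider the torus $\mathbb Z_N^k$ with $k\ge3$ fixed. The eigenvalue of $\mathcal L$ at frequency $\omega\in\mathbb Z^k\cap(-N/2,N/2]^k$ is at least $16\|\omega\|^2/N^2$. By translation invariance,

$$[R^{5/4}]_{jj}\le N^{5/2-k}\sum_{\omega\ne0}\|\omega\|^{-5/2}=O(1).$$

Assumption 1 holds with $a=1/4$, so $O(\log p)$ samples suffice. By (2), the bound of [1] asks for order at least $p^6\log p$, even if irrepresentability holds. On bounded-degree expanders, $\|R\|_2$ is bounded and $O(\log^3p)$ samples suffice.

### B. Optimality and Limitations

*The order in Corollary 1(c) is optimal.* We adapt the standard single-edge construction (see [8]). Take $r=1$, $b=\mathbf 1$, $\Phi=1$, and $\Theta_0=I-\kappa(e_ie_j^\top+e_je_i^\top)$ with $\kappa\le1/2$. Assumption 2 holds with $K=2$. Each residual law has Kullback–Leibler divergence at most $\kappa^2$ from $\mathcal N(0,I)$, and adding the factor cannot increase it. Fano's inequality over the $\binom p2$ pairs shows that every method needs order $\kappa^{-2}\log p$ samples.

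*Thresholding cannot be omitted in general.* Let $p=3$ and $S=\Sigma=(\rho^{|i-j|})$ with $1/2<\rho<1$. If $X^\star$ had the correct support, Lemma 1 below would give $(\rho-\lambda)^2=[(X^\star)^{-1}]_{13}\ge\rho^2-\lambda$. This fails for every $0<\lambda<2\rho-1$.

*Without a factor, the deterministic bounds fail at $\lambda=0$.* Let $\Sigma=I$, and let $S$ be the correlation matrix of a star with edge correlation $\varepsilon$. Then $\|S-\Sigma\|_{\max}=\varepsilon$, but $X^\star=S^{-1}$ has a diagonal entry $1+(p-1)\varepsilon^2/(1-\varepsilon^2)$.

## V. Conclusions

Under Assumption 1 or 2, the sign-constrained likelihood estimator is stable under entrywise noise, although the covariance has an eigenvalue of order $p$. Thresholding then recovers edges of fixed strength from polylogarithmically many samples, with or without a penalty. The sample size is optimal for the sector model. We do not claim that the exponent in Theorem 1, or the extra logarithms in Corollary 1(a), are sharp.

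## Appendix

### A. Comparison Lemmas

Every $A\in\mathcal M^p$ has $A^{-1}\ge0$ [11]. It also satisfies $\sum_{jk}|A_{jk}|\le2\operatorname{tr}A$, because $\mathbf 1^\top A\mathbf 1\ge0$. Finally, $\|A\|_2\le2\max_jA_{jj}$, because $x^\top Ax+|x|^\top A|x|\le2\sum_jA_{jj}x_j^2$.

Set $T=S-\lambda(\mathbf 1\mathbf 1^\top-I)$. On $\mathcal M^p$ the objective in (1) equals $-\log\det X+\operatorname{tr}(XT)$, and $\|T-\Sigma\|_{\max}\le\eta$. Write

$$X=X^\star,\qquad C=X^{-1},\qquad M=C-\Sigma,$$

and let $x_j,\theta_j$ be the columns of $X,\Theta$. Note that $\Theta-X=\Theta MX$. Throughout, $\Theta\in\mathcal M^p$, $\Theta_{jj}\le K$, and $\eta\le1/c$ for a sufficiently large $c$.

**Lemma 1.** *The minimizer exists and is unique. It satisfies $C\ge T$, with equality wherever $X_{jk}\ne0$. In particular,*

$$M\ge-\eta,\qquad |M_{jk}|\le\eta\ \text{ whenever }X_{jk}\ne0.\tag{4}$$

*If $\|x_j\|_1\lesssim X_{jj}$, then $X_{jj}\le\Theta_{jj}+c\eta$.*

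*Proof.* Since $\Sigma\succeq I/(2K)$, every $A\in\mathcal M^p$ has $\operatorname{tr}(AT)\ge(1/(2K)-2\eta)\operatorname{tr}A$. The strictly convex objective therefore has compact sublevel sets. Its gradient is $T-C$, which gives the optimality conditions.

In $x_j^\top(C-T)x_j$, the terms from row or column $j$ vanish and the others are nonnegative. With Cauchy–Schwarz, this gives

$$X_{jj}=x_j^\top Cx_j\ge x_j^\top\Sigma x_j-\eta\|x_j\|_1^2\ge X_{jj}^2(1/\Theta_{jj}-c\eta).$$

The last claim follows. ∎

**Lemma 2 (maximum principle).** *Let $A\in\mathcal M^p$ and $Av\ge0$. If $u\le v$ on a set $U$ and $Au\le0$ off $U$, then $u\le v$.*

*Proof.* The positive part $w$ of $u-v$ vanishes on $U$. Hence $w^\top Aw\le w^\top A(u-v)\le0$, so $w=0$. ∎

For $f\ge0$, let $N(f)$ be the set of $k$ such that $X_{kl}\ne0$ for some $l\in\operatorname{supp}f$. It contains $\operatorname{supp}f$.

**Lemma 3.** *Let $f\ge0$ and $Xv\ge0$. If $M\Theta f\le v$ on $N(f)$, then $M\Theta f\le v$ everywhere. Moreover,*

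$$M\theta_j\le\eta\|\theta_j\|_1\quad\text{and}\quad Mx_j\le\eta\|x_j\|_1\quad\text{on }N(e_j).\tag{5}$$

*Proof.* We have $X(M\Theta f)=\Theta f-Xf$. Off $N(f)$, $Xf=0$ and $\Theta f\le0$, so Lemma 2 applies. For (5), let $k\in N(e_j)$. The positive entry of $\theta_j$ or $x_j$ multiplies $M_{kj}\le\eta$, and the nonpositive entries multiply $M_{kl}\ge-\eta$. ∎

**Lemma 4.** *Suppose that $\Sigma\lesssim1$, and that some $g_0\ge0$ has $\|g_0\|_1\lesssim1$ and $\Sigma g_0\gtrsim1$. Then $h=Cg_0$ satisfies $Xh\ge0$ and $h\asymp1$. Furthermore,*

$$\|C\|_{\max},\ |||X|||_\infty,\ |||\Theta|||_\infty\lesssim1,\qquad X_{jj}\le\Theta_{jj}+c\eta,$$

$$\Theta M\lesssim\eta,\qquad XM\lesssim\eta.\tag{6}$$

*Proof.* The matrix $C$ is positive definite and has bounded diagonal by (4). Hence $C\lesssim1$ and $h\lesssim1$. Also $h\ge\Sigma g_0-\eta\|g_0\|_1\gtrsim1$.

The inequality $Xh=g_0\ge0$ gives $\|x_j\|_1\lesssim X_{jj}$, so Lemma 1 applies. In the same way, $\Theta(\Sigma g_0)\ge0$ gives $\|\theta_j\|_1\lesssim1$.

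Lemma 3 with $f=e_j$ and $v=c\eta h$ proves the first part of (6). For the second, $\Theta(Mx_j)=\theta_j-x_j\le0$ off $N(e_j)$. Use (5) and Lemma 2 with $A=\Theta$ and $v=c\eta\Sigma g_0$. ∎

Multiplying the first inequality in (6) by $\Sigma$ would lose a factor of order $p$. The next two proofs avoid this loss.

### B. Proof of Theorem 1

Since $bb^\top\preceq\Sigma$, we have $b\asymp1$ and $b^\top\Theta b\le1$. Lemma 4 therefore applies with $g_0=\Theta b$. Put $\nu=a/(2+2a)$. We first bound the fitted variance of a set with small boundary.

**Lemma 5.** *Let $U\ne\emptyset$, $f=b\circ\mathbf 1_U$ and $\varphi=f^\top\Theta f/\|f\|^2$. Then*

$$f^\top Cf\le\|f\|^4\big(1+c(\eta+\varphi)^\nu\big).$$

*Proof.* Put $A=\Theta_{UU}$ and $\zeta=\eta+\varphi\lesssim1$. We have $\|f\|^2\asymp|U|$ and

$$f^\top\Theta f=f^\top\Theta b+\sum_{j\in U,\,k\notin U}|\Theta_{jk}|b_jb_k.\tag{7}$$

Thus $\partial:=\sum_{j\in U,k\notin U}|\Theta_{jk}|\lesssim\varphi|U|$.

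*Step 1: a local Stein loss bound.* By (6), $[\Theta C]_{jj}\le1+c\eta$. Summing over $U$ gives

$$\operatorname{tr}(AC_{UU})\le|U|(1+c\eta)+c\partial .$$

For $j\in U$, let $v$ be $A^{-1}e_j$ extended by zero. Then $v\ge0$ and $\Theta v=e_j-q$ with $q\ge0$. Since $b^\top\Theta v\ge0$, we have $\|q\|_1\lesssim1$. By (4) and (6), the matrix $X\Sigma=I-XM$ has all entries at least $-c\eta$ and diagonal entries at most $1+c\eta$. Hence

$$[X_{UU}A^{-1}]_{jj}=x_j^\top v=[X\Sigma]_{jj}-[X\Sigma q]_j\le1+c\eta .$$

Let $Y=A^{1/2}C_{UU}A^{1/2}$. Since $(C_{UU})^{-1}\preceq X_{UU}$, the last two displays give $\operatorname{tr}(Y+Y^{-1}-2I)\lesssim\zeta|U|$. For $0<\mu\le1$ we have $(1-\mu)^2\le\mu+\mu^{-1}-2$. By Cauchy–Schwarz, the positive semidefinite part of $I-Y$ therefore satisfies

$$\operatorname{tr}(I-Y)_+\lesssim\sqrt\zeta\,|U|.\tag{8}$$

*Step 2: removing the residual variance.* For $s>0$, put $G=(\Theta+sI)^{-1}$ and $G'=(A+sI)^{-1}$. The function $x/(1+sx)$ is operator monotone on $[0,\infty)$ and is at least $x-s^ax^{1+a}$. Since $\Sigma\succeq R$, we get $G\succeq R-s^aR^{1+a}$. By (3) and (4),

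$$\operatorname{tr}C_{UU}\le\|f\|^2+\operatorname{tr}G_{UU}+(Ks^a+\eta)|U|.$$

The matrix $Z=G_{UU}-G'$ is positive semidefinite, so

$$s\operatorname{tr}Z\le\operatorname{tr}\big((A+sI)Z\big)=\sum_{j\in U,\,k\notin U}|\Theta_{jk}|G_{kj}\lesssim\varphi|U|.$$

By (8), $\operatorname{tr}(G'(I-Y))\lesssim\sqrt\zeta\,|U|/s$. Combining these three bounds,

$$s\operatorname{tr}(G'C_{UU})=\operatorname{tr}C_{UU}-\operatorname{tr}(G'Y)\le\|f\|^2+c|U|\big(\eta+s^a+\sqrt\zeta/s\big).$$

Cauchy–Schwarz gives $G'\succeq f_Uf_U^\top/((\varphi+s)\|f\|^2)$. Therefore

$$f^\top Cf\le\|f\|^4(1+\varphi/s)\big(1+c(\eta+s^a+\sqrt\zeta/s)\big).$$

Choose $s=\zeta^{1/(2+2a)}$, so that $s^a=\sqrt\zeta/s=\zeta^\nu$. ∎

We now pass from sets to a single row. Put $\xi=\eta\ell$. If $\xi>1$, the theorem follows from the row sum bounds in Lemma 4. Otherwise, set

$$t=\xi^{2/(2+\nu)}/\ell\in[\eta,1].$$

*Smoothing.* Fix $j$ and define

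$$w=\Theta_{jj}e_j-\theta_j\ge0,\qquad g=t(\Theta+tI)^{-1}w\ge0 .$$

Then $\Theta g=t(w-g)$. Since $b^\top\Theta g\ge0$, we have $\sigma:=b^\top g\le b^\top w\lesssim1$. We also have $b^\top\Theta g\lesssim t$. By (4) and (6),

$$\theta_j^\top M\theta_j\le w^\top Mw+c\eta,\qquad w^\top Mw-g^\top Mg=t^{-1}g^\top\Theta M(w+g)\lesssim\eta/t.\tag{9}$$

*The level sets of $g$ have small boundary.* Write $g=b\circ u$, so that $\|u\|_1\lesssim1$. Put $\gamma_{kl}=|\Theta_{kl}|b_kb_l$ for $k\ne l$; these weights have row sums at most $c$. For every vector $\psi$, expanding $(b\circ\psi)^\top\Theta g$ gives

$$t(b\circ\psi)^\top(w-g)=\sum_kb_k[\Theta b]_ku_k\psi_k+\sum_{k<l}\gamma_{kl}(u_k-u_l)(\psi_k-\psi_l).\tag{10}$$

Let $B$ be the ball of radius $\eta^{-2}$ about $j$. First take $\psi_k=\min\{\operatorname{dist}(j,k),\eta^{-2}\}$. This function changes by at most one along an edge and is at most one on $\operatorname{supp}w$. The right side of (10) is thus at least $-c$, which gives $(b\circ\psi)^\top g\lesssim1/t$. Consequently,

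$$\sum_{k\notin B}u_k\lesssim\eta^2/t\le t .$$

Next take $\psi_k=\log(1+|B|u_k)$, so that $0\le\psi\lesssim\ell$. Using $(x-x')(\log x-\log x')\ge(x-x')^2/(x+x')$ in (10), we obtain

$$\sum_{k<l}\gamma_{kl}\frac{(u_k-u_l)^2}{u_k+u_l+2/|B|}\lesssim t\ell .$$

Over the pairs that meet $B$, the sum of $\gamma_{kl}(u_k+u_l+2/|B|)$ is at most $c$. Apply Cauchy–Schwarz to these pairs, and use the mass bound outside $B$ for the other pairs. This yields

$$\mathcal E:=b^\top\Theta g+\sum_{k<l}\gamma_{kl}|u_k-u_l|\lesssim t+\sqrt{t\ell}\lesssim\sqrt{t\ell}.$$

*Integration over level sets.* Let $f_\tau=b\circ\mathbf 1_{\{u>\tau\}}$. Integrating over $\tau>0$ and using (7),

$$\int f_\tau\,d\tau=g,\qquad\int\|f_\tau\|^2d\tau=\sigma,\qquad\int f_\tau^\top\Theta f_\tau\,d\tau=\mathcal E .$$

If $g\ne0$, the triangle inequality, Lemma 5 and Jensen's inequality give

$$\sqrt{g^\top Cg}\le\int\sqrt{f_\tau^\top Cf_\tau}\,d\tau\le\sigma+c\sigma(\eta+\mathcal E/\sigma)^\nu\le\sigma+c(t\ell)^{\nu/2}.$$

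Since $g^\top\Sigma g\ge\sigma^2$ and $t\ell\le1$, it follows that $g^\top Mg\lesssim(t\ell)^{\nu/2}$. This bound is trivial if $g=0$. By (9) and the choice of $t$,

$$\theta_j^\top M\theta_j\lesssim\eta/t+(t\ell)^{\nu/2}=2\xi^{a/(4+5a)}\le2\xi^{a/9}.$$

Finally, $C\succeq I/c$ because $\|X\|_2\lesssim1$, and

$$(\theta_j-x_j)^\top C(\theta_j-x_j)=\theta_j^\top M\theta_j+X_{jj}-\Theta_{jj}\lesssim\xi^{a/9}.$$

Taking square roots proves the theorem. ∎

### C. Proof of Theorem 2

Put $\delta=\eta+1/p$, and note that $r\le K$. Define

$$f_m=b\circ\mathbf 1_{V_m},\qquad q_m=f_m^\top\Theta_0f_m,\qquad\pi_m=\Theta_0f_m/q_m .$$

The eigenvalues of $\Theta_0$ lie in $[1/K,2K]$, so $q_m\asymp p$. The condition $\Theta_0b\ge0$ gives $|||\Theta_0|||_\infty\lesssim1$. The vector $\pi_m$ is supported on $V_m$, and $0\le\pi_m\lesssim1/p$.

Let $L$ and $\Pi$ have columns $f_m$ and $\pi_m$, and let $Q=\operatorname{diag}(q_m)$. Then $\Pi^\top L=I$, $\Sigma_0\Pi=LQ^{-1}$ and $\Sigma=\Sigma_0+L\Phi L^\top$. The Woodbury identity gives

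$$\Theta=\Theta_0-\Pi(Q-W)\Pi^\top,\qquad W=(\Phi+Q^{-1})^{-1}=Q-Q(\Omega+Q)^{-1}Q.\tag{11}$$

Since $(\Omega+Q)^{-1}\ge0$, we have $W\in\mathcal M^r$, $\Theta\in\mathcal M^p$ and $\Theta_{jj}\le K$. Since $W\preceq\Omega$, the entries of $W$ are bounded in magnitude by $c$. Thus (11) yields

$$\|\Theta-\Theta_0\|_{\max}\lesssim1/p,\qquad\Theta L=\Pi W .$$

Within a sector, $\Sigma_{jk}\ge K^{-3}$, so Lemma 4 applies with $g_0=\mathbf 1/p$. In particular, $\|M\|_{\max}\lesssim1$. Put $Y=\Pi^\top M$; by (4), $Y\ge-c\eta$.

*Step 1: sector averages.* We have $\operatorname{tr}(\Theta M)-\operatorname{tr}(XM)=\operatorname{tr}(\Theta C)+\operatorname{tr}(X\Sigma)-2p\ge0$. By (4), $\operatorname{tr}(XM)\ge-c\eta p$ and $\operatorname{tr}(\Theta_0M)\le c\eta p$. Substituting (11) gives

$$\sum_mq_m\,\pi_m^\top M\pi_m\lesssim\eta p+1 .$$

Each summand is at least $-c\eta p$. Hence $\pi_m^\top M\pi_m\lesssim\delta$ for every $m$.

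*Step 2: pairs within a sector.* By (11), $M=\Sigma_0\Theta M+LY-LQ^{-1}WY$. Since $\Sigma_0\ge0$ has bounded row sums, (6) gives

$$M_{jk}\le b_jY_{mk}+c\delta\qquad(j\in V_m,\ \text{all }k).\tag{12}$$

Multiply by $[\pi_m]_k$ and sum over $k$. With Step 1, this shows $Y_{mj}\lesssim\delta$ for $j\in V_m$. Then (12) and (4) give $|M_{jk}|\lesssim\delta$ for $j,k\in V_m$.

*Step 3: fitted neighbors of a sector.* Suppose that $k\in V_{m'}$ with $m'\ne m$, and that $X_{kl}\ne0$ for some $l\in U:=V_m$. Let $v=(C_{UU})^{-1}C_{Uk}$, extended by zero. It is nonnegative, because

$$C_{U^cU}(C_{UU})^{-1}=-(X_{U^cU^c})^{-1}X_{U^cU}\ge0 .$$

Since $C_{UU}\gtrsim1$ and $C_{Uk}\lesssim1$, we have $\|v\|_1\lesssim1$. Put $\tau=\Phi_{mm}b^\top v-\Phi_{mm'}b_k$. Step 2 gives

$$\big|M_{ik}-[\Sigma_0v]_i-b_i\tau\big|\lesssim\delta\qquad(i\in U).$$

At $i=l$ we have $M_{lk}\le\eta$ and $[\Sigma_0v]_l\ge0$, so $\tau\lesssim\delta$. Summing against $\pi_m$ gives

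$$Y_{mk}\le f_m^\top v/q_m+\tau+c\delta\lesssim\delta .$$

Together with Step 2, this proves $Y_{mk}\lesssim\delta$ for every $k\in N(f_m)$.

*Step 4: all pairs.* We have $[M\Theta f_m]_k=[WY]_{mk}$. On $N(f_m)$ this is at most $c\delta$, by Step 3, the signs of $W$, and $Y\ge-c\eta$. Lemma 3 with the comparison vector $c\delta h$ extends the bound to every $k$. Thus $WY\lesssim\delta$.

The matrix $W^{-1}=\Phi+Q^{-1}$ is nonnegative with bounded entries, so $Y\lesssim\delta$. By (12) and (4), $\|M\|_{\max}\lesssim\delta$. The identity $\Theta-X=\Theta MX$ and Lemma 4 complete the proof. ∎

### D. Proof of Theorem 3

Take $\eta=3\lambda/2$, and note that $C_{kk}\asymp\Sigma_{kk}\asymp1$. If $j\ne k$ and $X_{jk}\ne0$, Lemma 1 gives $0\le C_{jk}\le\Sigma_{jk}-\lambda/2$. Hence $|N(e_j)|\lesssim1/\lambda$.

For $j\ne k$, the identity $[XC]_{jk}=0$ implies $|X_{jk}|C_{kk}\le X_{jj}C_{jk}$. Thus $\|x_j\|_1\lesssim X_{jj}$, and Lemma 1 gives $|||X|||_\infty\lesssim1$. In the same way, $[\Theta\Sigma]_{jk}=0$ gives $|||\Theta|||_\infty\lesssim1$.

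Let $g_j$ minimize $g^\top Cg-2\mathbf 1^\top g$ over nonnegative $g$ supported on $N(e_j)$. Then $Cg_j\ge1$ on $N(e_j)$, with equality on $\operatorname{supp}g_j$. Since $C\ge0$, it follows that

$$g_j\lesssim1,\qquad g_j^\top Cg_j=\|g_j\|_1\lesssim1/\lambda .$$

Let $F$ have rows $\eta\|\theta_j\|_1g_j^\top$. Then $0\le F\lesssim\lambda$. The matrix $FCF^\top$ is positive semidefinite with diagonal at most $c\lambda$, so $FCF^\top\lesssim\lambda$.

Lemma 3 gives $\Theta M\le FC$, and hence $M\le\Sigma FC$. Using this inequality and then its transpose,

$$M\le\Sigma F\Sigma+\Sigma FM\le\Sigma(F+FCF^\top)\Sigma\lesssim\lambda .$$

With (4) and $\Theta-X=\Theta MX$, this proves the theorem. ∎
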